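\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corol}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\sF}{\mathscr{F}}
\newcommand{\sH}{\mathscr{H}}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Dynamic classes of two coupled Wilson--Cowan cliques and fractional isomorphism of the underlying graph}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Which changes in the wiring of a neural network change its bifurcations? For two interconnected cliques of Wilson--Cowan units, R\u{a}dulescu and Verduzco-Flores sorted wirings into dynamic classes, according to their fold and Hopf curves in the plane of the two coupling strengths. In the four-node examples they computed, the dynamic class determined the spectrum of the graph.\\

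\noindent We treat cliques of any size. The node constants are fixed and satisfy three explicit conditions, and no genericity is required of the wiring. If every node receives some input from the other clique, and couplings of either sign are allowed, then two wirings share an arc of a fold curve if and only if they are fractionally isomorphic. In the excitatory--inhibitory regime, the dynamic classes of reciprocal wirings that have a fold curve are exactly their fractional isomorphism classes. The main tool is Ax's transcendence theorem.\\

\noindent For a reference set of constants we then answer the spectral question. The dynamic class does not always determine the adjacency or the Laplacian spectrum. Among regular wirings it determines the set of non-real adjacency eigenvalues. For almost all large binary wirings with given densities, bounded away from $0$ and $1$, it determines the whole graph, and this gives the asymptotic number of dynamic classes.
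\end{abstract}

\noindent {\bf Keywords:} oriented graph; Wilson--Cowan network; bifurcation diagram; equitable partition; fractional isomorphism; adjacency spectrum; Ax's theorem.

\section{Introduction}

\subsection{Edge configuration and network dynamics}

A simple model of a regulatory circuit in the brain has two cliques $X$ and $Y$ of $N$ nodes each, with excitatory edges from $X$ to $Y$ and inhibitory edges back. R\u{a}dulescu~\cite{R} studied the spectra of this graph when the numbers of edges between the cliques are fixed and their positions vary. The question behind that study is dynamical: which rewirings matter for the behavior of the circuit, and can a graph invariant recognize them?

The question is made precise in~\cite[Appendix A]{R} and~\cite{RV}. A Wilson--Cowan unit~\cite{WC} is placed at each node, the fold and Hopf curves are drawn in the plane of the two inter-modular coupling strengths, and wirings with the same diagram are put in one \emph{dynamic class}. For $N=2$ and two choices of densities, the $16$ and $24$ possible wirings fell numerically into four and six classes. Each class lay within one adjacency spectral class and one Laplacian spectral class. (For networks of quadratic maps, experiments of R\u{a}dulescu and Evans~\cite{RE} found no such inclusion.)

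We are not aware of any classification for general $N$. The curves are given by transcendental equations in $2N$ unknowns, and one has to exclude accidental coincidences between them. Since the nodes of a clique are identical and the edges are binary, one cannot remove such coincidences by perturbing the weights. Some coincidences do occur, and the problem is to find out which.

\subsection{Recovering a network from its behavior}

\noindent {\bf Coupled cell networks.} Equitable partitions give invariant synchrony subspaces and quotient networks~\cite{GST}. Dias and Stewart~\cite{DS} characterized the networks that admit the same \emph{space} of vector fields, and small excitatory--inhibitory networks have been classified in this sense~\cite{ADS}. These results range over all admissible nonlinearities. They do not decide whether two graphs have the same diagram for a given one.\\

\noindent {\bf Identifiability.} Under suitable irreducibility conditions, the input--output map of a $\tanh$ network determines its weights up to symmetry. See Sussmann~\cite{Su}, Albertini and Sontag~\cite{AS}, Fefferman~\cite{Fe}, Vla\v{c}i\'c and B\"olcskei~\cite{VB} and, for finite samples, Grohs and Tr\"odler~\cite{GT}. In these results an output is observed. A bifurcation diagram records no activity at all, only the parameters at which an equilibrium is not hyperbolic.\\

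\noindent {\bf Color refinement.} Two graphs are \emph{fractionally isomorphic} when they have equitable partitions with the same parameters. This relation is decided in polynomial time by color refinement~\cite{Ti,RSU}, and for almost all graphs it reduces to isomorphism~\cite{BES}. It also describes what feed-forward graph neural networks can distinguish~\cite{Mo,Xu}, a setting in which Khalife and Basu~\cite{KB} have used transcendental number theory.

\subsection{Dynamic classes from equitable partitions}

We show that fractional isomorphism governs the bifurcation diagrams of the two-clique network. Throughout, the node constants satisfy conditions (H1)--(H3) of Section~\ref{model}. These ask for a positive input to $X$, positive couplings within the cliques (a weak one in $Y$), a unique nondegenerate rest state of the uncoupled cliques, and the absence of a resonance at that state. They hold for the reference constants~\eqref{ref}.

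In Section~\ref{folds} we prove that two wirings which share an arc of a fold curve are fractionally isomorphic. The converse holds if every node has an input from the other clique and the couplings may have either sign (Theorem~\ref{main}). The edges between the cliques may carry arbitrary nonnegative weights.

In Section~\ref{spectra} we determine the dynamic classes of all reciprocal wirings that have a fold curve in the excitatory--inhibitory regime (Theorem~\ref{recip}). It follows that the inclusion of dynamic classes in spectral classes fails for $N=4$. Under one more condition, also met by~\eqref{ref}, regular wirings in one dynamic class still have the same non-real adjacency eigenvalues (Theorem~\ref{regular}).

In Section~\ref{density} we return to the fixed-density ensemble of~\cite{R}, with the constants~\eqref{ref} and densities bounded away from $0$ and $1$. For almost every wiring the dynamic class is the isomorphism class (Theorem~\ref{random}). Section~\ref{discussion} discusses consequences and limitations.

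\section{Dependence of the fold curves on edge configuration}
\label{folds}

\subsection{The network and its bifurcation diagram}
\label{model}

\noindent {\bf Notation.} We write $\mathbf 1$ for the vector of $N$ ones and $\bM=\mathbf 1\mathbf 1^{\top}$. A \emph{wiring} of size $N$ is a matrix
$$\bT=\left[\begin{array}{c|c}\bM&\bA\\ \hline \bB&\bM\end{array}\right],$$
where $\bA$ and $\bB$ are nonzero $N\times N$ matrices with nonnegative entries. Two wirings are \emph{isomorphic} if they differ by a permutation of $X$ and a permutation of $Y$.\\

\noindent The system of~\cite[Appendix A]{R} is
\begin{equation}\label{sys}
\begin{aligned}
\dot x_k&=-x_k+(1-x_k)\,\mathcal S_x\Big(P+\frac{\kappa_x}{N}\sum_p x_p-s(\bA y)_k\Big),\\
\dot y_k&=-y_k+(1-y_k)\,\mathcal S_y\Big(Q+\frac{\kappa_y}{N}\sum_p y_p+t(\bB x)_k\Big).
\end{aligned}
\end{equation}
The couplings $s,t,\kappa_x/N,\kappa_y/N$ are called $g_{yx},g_{xy},g_{xx},g_{yy}$ there. Each clique has its own constants $b>0$ and $\theta$ in
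$$\mathcal S(Z)=\frac1{1+e^{-b(Z-\theta)}}-c,\qquad c=\frac1{1+e^{b\theta}}.$$
Only $s$ and $t$ will vary. Put $w=(x,y)$, and let $Z_i$ be the argument of the sigmoid at node $i$. With $f=\mathcal S/(1+\mathcal S)$, the system reads $\dot w_i=(1+\mathcal S_i(Z_i))(f_i(Z_i)-w_i)$. A direct computation gives
\begin{equation}\label{tanh}
f(Z)=\frac{f^++f^-}{2}+\frac{f^+-f^-}{2}\tanh u,\qquad u=\frac b2(Z-\vartheta),
\end{equation}
where $f^-=-\frac{c}{1-c}$, $f^+=\frac{1-c}{2-c}$ and $\vartheta=\theta-\frac1b\log\frac{2-c}{1-c}$. Thus $f$ is increasing, $f(0)=0$, and $f^-<0<f^+<1/2$.

All equilibria lie in the interior of the box $\Omega=\prod_i[f_i^-,f_i^+]$. The Jacobian at an equilibrium is
\begin{equation}\label{jac}
\bJ=\mathbf\Lambda(\bD\bW-\bI),\qquad
\bW=\left[\begin{array}{c|c}\frac{\kappa_x}N\bM&-s\bA\\ \hline t\bB&\frac{\kappa_y}N\bM\end{array}\right],
\end{equation}
where $\mathbf\Lambda=\diag\big(1/(1-w_i)\big)$, $\bD=\diag(q_i)$ and
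$$q_i=f_i'(Z_i)=b_i\,\frac{(w_i-f_i^-)(f_i^+-w_i)}{f_i^+-f_i^-}.$$

\noindent The following conditions are assumed in all our results.
\begin{enumerate}[(H1)]
\item $P>0$, $\kappa_x>0$ and $0<\kappa_y\sup f_y'<1$. In particular, $y=f_y(Q+\kappa_yy)$ has a unique solution $y^*$.
\item The equation $x=f_x(P+\kappa_xx)$ has a unique solution $x^*$, and $\kappa_xf_x'(P+\kappa_xx^*)\neq1$.
\item The numbers $u_x^*=\frac{b_x}2(P+\kappa_xx^*-\vartheta_x)$ and $u_y^*=\frac{b_y}2(Q+\kappa_yy^*-\vartheta_y)$ are nonzero and have different absolute values.
\end{enumerate}
At $s=t=0$ all nodes of a clique receive the same input. So $(x^*\mathbf 1,y^*\mathbf 1)$ is then the only equilibrium, and its Jacobian is invertible. Appendix A verifies (H1)--(H3) for the \emph{reference constants}
\begin{equation}\label{ref}
\begin{gathered}
b_x=1.3,\quad \theta_x=4,\quad \kappa_x=16,\quad P=1.5,\\
b_y=2,\quad \theta_y=3.7,\quad \kappa_y=3,\quad Q=0,
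\end{gathered}
\end{equation}
whose magnitudes are customary for this model~\cite{WC,Bo}.

\begin{defn}
The fold set $\sF(\bT)$ consists of the pairs $(s,t)$ with $st\ne0$ for which the Jacobian at some equilibrium has the eigenvalue $0$. The Hopf set $\sH(\bT)$ is defined in the same way, with a pair of eigenvalues $\pm i\omega$, $\omega>0$. Their parts in the excitatory--inhibitory quadrant $s,t>0$ are $\sF^+(\bT)$ and $\sH^+(\bT)$. Two wirings of the same size are in the same dynamic class if they have the same $\sF^+$ and the same $\sH^+$.
\end{defn}

\noindent The fold set includes branch points as well as saddle-nodes.

\begin{defn}
A partition of $X$ and of $Y$ into classes is equitable if, for any two classes $C,C'$ in different cliques, all nodes of $C$ receive the same total weight from $C'$. Its parameters are these totals, together with the size and the clique of each class. Two wirings are fractionally isomorphic if they have equitable partitions with the same parameters.
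\end{defn}

\noindent Only incoming edges are counted. The space $U$ of vectors that are constant on the classes of an equitable partition is invariant under~\eqref{sys}. The restricted system is called the \emph{quotient}. It depends only on the parameters of the partition, and each of its fold points is a fold point of the network.

We use~\eqref{jac} to define $\bJ$ for every $w\in\Omega$ and every $(s,t)$, whether or not $w$ is an equilibrium. Conjugation by $\diag(a\bI,\bI)$ replaces $(s,t)$ by $(as,t/a)$, so the characteristic polynomial of $\bJ$ depends on the couplings only through $\rho=st$. In terms of the eigenvalues $\lambda_i$ of $\bJ$, define the \emph{test functions}
$$\Delta_F(w;\rho)=\prod_i\lambda_i,\qquad \Delta_H(w;\rho)=\prod_{i<j}(\lambda_i+\lambda_j).$$
They vanish at fold and Hopf points, respectively. They are polynomials in $\rho$, whose coefficients are rational functions of $w$ with no poles in $\Omega$. At a corner of $\Omega$ we have $\bJ=-\mathbf\Lambda$, so
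\begin{equation}\label{corner}
\text{at each corner of $\Omega$, both test functions are nonzero constants.}
\end{equation}

\begin{lemma}\label{perron}
For every $w$ in the interior of $\Omega$, the polynomial $\Delta_F(w;\cdot)$ is nonzero.
\end{lemma}

\begin{proof}
At $s=t=0$, the nonzero eigenvalues of $\bD\bW$ are $\frac{\kappa_x}N\sum_Xq_i$ and $\frac{\kappa_y}N\sum_Yq_i$. The second lies in $(0,1)$. If the first is not $1$, then $\Delta_F(w;0)\neq0$. If it is $1$, take $(s,t)=(-\varepsilon,\varepsilon)$ with $\varepsilon>0$. Now $\bD\bW$ is nonnegative and irreducible, and some of its entries have increased, so its Perron root exceeds $1$. For small $\varepsilon$ its other eigenvalues stay in the open unit disc. Hence $\Delta_F(w;-\varepsilon^2)\ne0$.
\end{proof}

\subsection{Invariant affine subspaces}

Let $\bT$ and $\bT'$ be wirings of size $N$, with cliques $X,Y$ and $X',Y'$. We regard them as one network with $4N$ nodes and common couplings $(s,t)$. A vector $u\in\R^{4N}$ determines activities $w_i$ by~\eqref{tanh}, and these determine inputs $Z_i$. Set
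$$\Phi_{s,t}(u)_i=\tfrac{b_i}2(Z_i-\vartheta_i).$$
The fixed points of $\Phi_{s,t}$ correspond to pairs of equilibria, one for each wiring. We have $\Phi_{s,t}=\Phi^0+s\Phi^1+t\Phi^2$, where each $\Phi^j$ is an affine function of the activities, and hence bounded.

The next lemma is due to Sussmann~\cite{Su}.

\begin{lemma}\label{indep}
Let $\ell_1,\dots,\ell_n$ be nonconstant affine functions on a real affine space, with $\ell_i\ne\pm\ell_j$ for $i\neq j$. Then $1,\tanh\ell_1,\dots,\tanh\ell_n$ are linearly independent.
\end{lemma}

\begin{proof}
After restricting to a generic line and changing signs, $\ell_j(z)=a_jz+c_j$ with $a_j>0$ and distinct pairs $(a_j,c_j)$. A linear relation extends to complex $z$. Among the terms that occur in it, take one with the largest $a_j$. Its pole $(i\pi/2-c_j)/a_j$ is not a pole of any other term, a contradiction.
\end{proof}

\begin{lemma}\label{colors}
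Let $E\subset\R^{4N}$ be a nonempty affine subspace with $\Phi_{s,t}(E)\subset E$ for all real $s,t$. Give nodes $i$ and $j$ the same color when $u_i=u_j$ on $E$. Then:
\begin{enumerate}[(i)]
\item No $u_i$ is constant on $E$, and $\dim E\ge2$. No color occurs in both $X\cup X'$ and $Y\cup Y'$.
\item Two nodes of the same color receive the same total inter-modular weight from each color.
\item Suppose that, for some node $i$ of $\bT$, the coordinate $u_i$ agrees on $E$ with an affine function of the coordinates of $\bT'$. Then each color occurs equally often in $\bT$ and in $\bT'$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By Brouwer's theorem, $\Phi_{0,0}$ has a fixed point $u^*$ in $E$. Its coordinates must be $u_x^*$ on $X\cup X'$ and $u_y^*$ on $Y\cup Y'$. By (H3), no color occurs in both of these sets, and no relation $u_i=-u_j$ holds on $E$. By Lemma~\ref{indep}, the function $1$ and the nonconstant activities, one for each color, are linearly independent on $E$. In particular, a combination of activities with positive coefficients is constant on $E$ only if each term is.

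Suppose that $u_k$ is constant on $E$ for some $k\in Y$. By invariance,
$$Z_k=Q+\frac{\kappa_y}N\sum_py_p+t(\bB x)_k$$
takes a single value for all $u\in E$ and all $t$. So $\sum_py_p$ is constant, and hence every $y_p$ is. Applying the same observation to every node of $Y$ gives $\bB x=0$ on $E$. At $u^*$ this says $x^*=0$. Then $f_x(P)=0$, which contradicts $P>0$. If $u_k$ is constant for some $k\in X$, we find in the same way that $\bA y=0$ on $E$. Since $\bA\neq0$, some $y_p$ is then constant, and we have just excluded this. The same holds for $\bT'$.

It follows that there is $u\in E$ with $\bA y\neq0$ and $\bB x\ne0$. The vectors $\Phi^1(u)$ and $\Phi^2(u)$ are then nonzero, have disjoint supports, and are parallel to $E$. So $\dim E\geq2$.

(ii) If $u_k=u_l$ on $E$, then invariance gives $Z_k=Z_l$ on $E$ for all $s,t$. Compare the coefficients of $s$ or $t$, and use linear independence.

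(iii) Suppose $i\in X$; the other case is symmetric. Evaluating the assumed relation at $\Phi_{0,0}(u)$ shows that, on $E$, the sum $\sum_px_p$ is an affine function of the activities of $\bT'$. By linear independence, every color of $X$ occurs in $X'$. For $k\in X$ and $k'\in X'$ of the same color, the identity $Z_k=Z_{k'}$ at $s=0$ gives $\sum_px_p=\sum_px'_p$. So each color occurs equally often in $X$ and $X'$.

Now choose $k$ with a nonzero row in $\bA$. By (ii), applied to $k$ and $k'$, some color occurs in both $Y$ and $Y'$. As before, this gives $\sum_py_p=\sum_py'_p$, and each color occurs equally often in $Y$ and $Y'$.
\end{proof}

\subsection{Common arcs and transcendence}

We use two published results.\\

\noindent {\bf Ax's theorem}~\cite{Ax}. \emph{Let $\ell_1,\dots,\ell_r$, with $r\geq1$, be real analytic functions on an interval which are linearly independent over $\mathbb Q$ modulo constants. Then $\R(\ell_1,\dots,\ell_r,e^{\ell_1},\dots,e^{\ell_r})$ has transcendence degree at least $r+1$ over $\R$.}\\

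\noindent {\bf Analytic cell decomposition}~\cite{Wi,DM}. \emph{A set definable in $(\R,+,\cdot,<,\exp)$ is a finite union of points and analytic images of open cubes.}\\

\noindent The conditions for being an equilibrium, and for having a zero or imaginary eigenvalue, are definable. So if a set of tuples $(s,t,w,w')$ given by such conditions has an infinite projection to the $(s,t)$-plane, it contains an analytic arc on which $(s,t)$ is not constant.

\begin{prop}\label{arc}
Let $\Delta$ and $\Delta'$ be test functions, of either type, for wirings $\bT$ and $\bT'$ of size $N$. Let $s,t,w,w'$ be analytic functions on an interval, with $(s,t)$ nonconstant and $st\ne0$. Suppose that at each point of the interval $w$ and $w'$ are equilibria of $\bT$ and $\bT'$ for the couplings $(s,t)$, and that
$$\Delta(w;st)=\Delta'(w';st)=0,\qquad \Delta(w;\cdot)\not\equiv0.$$
Then grouping together the nodes with identical activity functions gives equitable partitions of $\bT$ and $\bT'$ with the same parameters, and corresponding classes have the same activity. Moreover, the field $\R(w)$ has transcendence degree at least $2$.
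\end{prop}

\begin{proof}
\emph{Step 1: a transcendence count.} Let $u_1,\dots,u_{4N}$ be the coordinates~\eqref{tanh} along the arc. Modulo constants, these functions generate a free abelian group of some rank $r\ge0$. Choose integer combinations $\ell_1,\dots,\ell_r$ of them that form a basis. Then $u=u^0+\bR\ell$, with $u^0$ a constant vector and $\bR$ an integer matrix of rank $r$. Put
$$E=u^0+\bR\,\R^r,\qquad \xi_a=e^{\ell_a},\qquad \KK=\R(\xi_1,\dots,\xi_r).$$
All activities belong to $\KK$, and $\KK$ is algebraic over $\R(w,w')$. The equation $u=\Phi_{s,t}(u)$ shows that all $u_i$, and so all $\ell_a$, belong to $\KK(s,t)$. By Ax's theorem, $\KK(s,t)$ has transcendence degree at least $r+1$. This also holds if $r=0$, because $(s,t)$ is not constant.

On the other hand, $\rho=st$ is a root of the nonzero polynomial $\Delta(w;\cdot)$ over $\KK$. So $\KK(s,t)$ is algebraic over $\R(\xi_1,\dots,\xi_r,s)$. Therefore $\xi_1,\dots,\xi_r,s$ are algebraically independent.

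At the point $u^0+\bR\eta$ of $E$, the activities are rational functions of $e^{\eta_1},\dots,e^{\eta_r}$. It follows that any polynomial identity between the activities along the arc holds on all of $E$.

\emph{Step 2: $E$ is invariant.} Let $\varphi$ be an affine function that vanishes on $E$. Write $\varphi\circ\Phi_{s,t}=\varphi_0+s\varphi_1+t\varphi_2$, with each $\varphi_j$ affine in the activities. Along the arc, $\varphi(\Phi_{s,t}(u))=\varphi(u)=0$, so
$$\varphi_1s^2+\varphi_0s+\varphi_2\rho=0.$$
Since $s$ is transcendental over $\KK(\rho)$ and $\rho\neq0$, the three $\varphi_j$ vanish along the arc. By Step 1 they vanish on $E$. Thus $\Phi_{s,t}(E)\subset E$ for \emph{all} real values of $s$ and $t$, and Lemma~\ref{colors} applies.

\emph{Step 3: $\Delta'(w';\cdot)$ is a nonzero polynomial over $\KK$.} Otherwise its coefficients would vanish on all of $E$. No coordinate is constant on $E$, so $E$ contains a ray along which every $|u_i|$ tends to infinity. Along this ray $w'$ tends to a corner of $\Omega$, contradicting~\eqref{corner}.

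\emph{Step 4: the two networks are linked.} Let
$$V=\{\eta\in\R^r:\ (\bR\eta)_j=0\text{ for every node $j$ of }\bT'\}.$$
As the $\xi_a$ are algebraically independent, the group $V$ acts on $\KK$ by the automorphisms $\sigma_\eta:\xi_a\mapsto e^{\eta_a}\xi_a$. The map $\sigma_\eta$ replaces the activities at $u$ by those at $u+\bR\eta$. It therefore fixes $w'$, and with it the polynomial $\Delta'(w';\cdot)$.

Let $G$ be the monic minimal polynomial of $\rho$ over $\KK$. Each $\sigma_\eta G$ is a monic factor of $\Delta'(w';\cdot)$, so by Step 3 the orbit of $G$ is finite. A real vector space has no proper subgroup of finite index, so $\sigma_\eta G=G$ for all $\eta\in V$. Since $G$ divides $\Delta(w;\cdot)$, it also divides $\Delta(\sigma_\eta w;\cdot)$. Hence
\begin{equation}\label{shift}
\Delta(\sigma_\eta w;\rho)=0\qquad\text{for all }\eta\in V.
\end{equation}
Suppose that none of the linear forms $(\bR\eta)_i$, with $i$ a node of $\bT$, vanishes identically on $V$. Choose $\eta\in V$ at which all of them are nonzero, and fix a point of the arc. As $n\to\infty$, the value of $\sigma_{n\eta}w$ at this point tends to a corner of $\Omega$. Then~\eqref{shift} contradicts~\eqref{corner}.

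So one of these forms vanishes on $V$. The corresponding row of $\bR$ is then a linear combination of the rows belonging to $\bT'$. This is the hypothesis of Lemma~\ref{colors}(iii).

Two nodes have the same color exactly when their activities agree along the arc. Lemma~\ref{colors} now gives the assertion about partitions. It also gives $\R(w)=\R(w,w')$, a field of transcendence degree $r=\dim E\geq2$.
\end{proof}

\noindent Combining Ax's theorem with the stabilizer of a subvariety of a torus, as in Step 4, is a familiar device in the theory of unlikely intersections~\cite{Za}.

\subsection{Wirings that share a fold curve}

For the converse we need to know that fold curves exist.

\begin{lemma}\label{exist}
Suppose that neither $\bA$ nor $\bB$ has a zero row. Then the quotient by any equitable partition has infinitely many fold points with $s<0<t$. If moreover the constants are~\eqref{ref}, and the largest row sum of $\bA$ is at most $3/2$ times the smallest, it has infinitely many with $s,t>0$.
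\end{lemma}

\begin{proof}
Suppose that the quotient has only finitely many fold points in some open quadrant. Its equilibria stay in a compact set. By the implicit function theorem, their number is locally constant away from the fold points, and so constant on the rest of the quadrant, which is connected. Near the origin this number is one.

It therefore suffices to find an open set of couplings with two equilibria. By Brouwer's theorem, it is enough to find two disjoint boxes of the form $I^N\times I'^N$, each mapped into itself by $w\mapsto(f_i(Z_i))_i$, since this map also preserves $U$.

If $-s$ and $t$ are large, the boxes $\prod_i[f_i^+/2,f_i^+]$ and $\prod_i[f_i^-,f_i^-/2]$ will do. All inputs are large and positive on the first, and large and negative on the second.

For the second assertion, let $d$ be the smallest row sum of $\bA$, and take $1.7<sd<1.8$. Put $x_0=f_x(0.1)>0$ and consider
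$$[x_0,\,0.02]^N\times[0.49,\,0.5]^N\qquad\text{and}\qquad[0.4,\,0.5]^N\times[0.49,\,0.5]^N.$$
On both boxes, $0.15\le P-s(\bA y)_k\le0.667$. So the inputs to $X$ lie in $[0.1,1]$ on the first box and exceed $6.5$ on the second. Appendix A gives $f_x(1)<0.02$, $f_x(6.5)>0.4$ and $f_y^+>0.49$. The inputs to $Y$ tend to $+\infty$ with $t$, uniformly on both boxes. So both boxes are mapped into themselves for all large $t$.
\end{proof}

\begin{thm}\label{main}
Assume (H1)--(H3), and let $\bT$ and $\bT'$ be wirings of the same size.
\begin{enumerate}[(i)]
\item If $\sF(\bT)$ has infinitely many points in $\sF(\bT')\cup\sH(\bT')$, then $\bT$ and $\bT'$ are fractionally isomorphic.
\item If neither $\bA$ nor $\bB$ has a zero row, then $\sF(\bT)\cap\sF(\bT')$ contains an arc if and only if $\bT$ and $\bT'$ are fractionally isomorphic. Otherwise it is finite.
\end{enumerate}
Under the additional hypotheses of Lemma~\ref{exist}, statement (ii) also holds for $\sF^+$.
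\end{thm}

\begin{proof}
(i) By cell decomposition there is an analytic arc of pairs of equilibria, with $(s,t)$ nonconstant, on which $\Delta_F$ vanishes for $\bT$ and one of the test functions vanishes for $\bT'$. By Lemma~\ref{perron}, Proposition~\ref{arc} applies.

(ii) Fractionally isomorphic wirings have a common quotient, which has infinitely many fold points by Lemma~\ref{exist}. An infinite definable set contains an arc. The rest follows from (i).
\end{proof}

\section{Dependence of the spectrum on the dynamic class}
\label{spectra}

Fractionally isomorphic wirings share the curves of their common quotient. Either wiring may have further curves, caused by a loss of synchrony. We now examine when this happens.

\subsection{Reciprocal wirings}

Call a wiring \emph{reciprocal} if $\bB=\bA^{\top}$, so that each excitatory edge is paired with an inhibitory edge in the opposite direction. The coupling is then antisymmetric up to scaling, a structure used in~\cite{Se} to construct Lyapunov functions.

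\begin{lemma}\label{sync}
Let $\bT$ be reciprocal, let $U$ be the subspace of an equitable partition, and let $s,t>0$. Then every equilibrium lies in $U$. Its Jacobian preserves $U^\perp$, and the eigenvalues on $U^\perp$ have negative real parts.
\end{lemma}

\begin{proof}
Given an equilibrium $(x,y)$, put $\tilde P=P+\frac{\kappa_x}N\sum x_p$ and $\tilde Q=Q+\frac{\kappa_y}N\sum y_p$. With these two numbers held fixed, $(x,y)$ is a fixed point of
$$(\xi,\eta)\mapsto\big(f_x(\tilde P\mathbf 1-s\bA\eta),\ f_y(\tilde Q\mathbf 1+t\bA^{\top}\xi)\big).$$
This map is bounded and preserves $U$, so it has a fixed point in $U$. Let $(\delta\xi,\delta\eta)$ be the difference of the two fixed points. Each $\delta\xi_k$ has the sign of $-(\bA\,\delta\eta)_k$, so $\delta\xi^{\top}\bA\,\delta\eta\le0$, with equality only if $\delta\xi=0$. Each $\delta\eta_k$ has the sign of $(\bA^{\top}\delta\xi)_k$, so the same number is nonnegative, and zero only if $\delta\eta=0$. Hence $(x,y)\in U$.

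The diagonals of $\mathbf\Lambda$ and $\bD$ are now constant on classes, and $\bW^{\top}$ preserves $U$ by reciprocity. So $\bJ$ preserves $U^\perp$. Let $\mathbf G=\diag(t\bI,s\bI)$. For $\zeta=(\zeta_x,\zeta_y)\in U^\perp$ we have $\bM\zeta_x=\bM\zeta_y=0$, so
$$\zeta^{\top}\mathbf G\bW\zeta=-st\,\zeta_x^{\top}\bA\zeta_y+st\,\zeta_y^{\top}\bA^{\top}\zeta_x=0.$$
The positive diagonal matrix $\mathbf H=\mathbf G(\mathbf\Lambda\bD)^{-1}$ therefore satisfies $\zeta^{\top}\mathbf H\bJ\zeta=-\zeta^{\top}\mathbf G\bD^{-1}\zeta<0$ for all nonzero $\zeta\in U^\perp$. Lyapunov's criterion finishes the proof.
\end{proof}

\begin{thm}\label{recip}
Assume (H1)--(H3). Let $\bT$ and $\bT'$ be reciprocal wirings of the same size, with $\sF^+(\bT)$ infinite. The following are equivalent:
\begin{enumerate}[(i)]
\item $\bT$ and $\bT'$ are in the same dynamic class;
\item $\sF^+(\bT)\cap\sF^+(\bT')$ is infinite;
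\item $\bT$ and $\bT'$ are fractionally isomorphic.
\end{enumerate}
The implication from (iii) to (i) also holds when $\sF^+(\bT)$ is finite.
\end{thm}

\begin{proof}
Clearly (i) implies (ii), and (ii) implies (iii) by Theorem~\ref{main}. Under (iii), Lemma~\ref{sync} shows that for $s,t>0$ both networks have exactly the equilibria of their common quotient, with the same eigenvalues on the imaginary axis.
\end{proof}

\noindent Under (iii), a center manifold of the quotient is one for both networks. So the cusp, Bautin and Bogdanov--Takens points marked in the diagrams of~\cite{RV} agree as well.

\begin{corol}\label{counter}
For $N=4$ there are two binary wirings, with all inter-modular densities equal to $1/2$, which are in the same dynamic class but have different adjacency spectra and different Laplacian spectra.
\end{corol}

\begin{proof}
Take the reciprocal wirings with
$$\bA=\begin{bmatrix}1&1&0&0\\0&1&1&0\\0&0&1&1\\1&0&0&1\end{bmatrix},\qquad
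\bA'=\begin{bmatrix}1&1&0&0\\1&1&0&0\\0&0&1&1\\0&0&1&1\end{bmatrix}.$$
The partition $\{X,Y\}$ is equitable for both, with the same parameters. The adjacency eigenvalues are $6$, $2$, and plus or minus the singular values of the block on $\mathbf 1^\perp$. These are $\sqrt2,\sqrt2,0$ for $\bA$ and $2,0,0$ for $\bA'$. The Laplacians are $6\bI-\bT$ and $6\bI-\bT'$.
\end{proof}

\noindent For the constants~\eqref{ref}, the common diagram contains a fold curve, by Lemma~\ref{exist}.

\subsection{Regular wirings}

Call a wiring \emph{regular} if all rows of $\bA$ have the same sum $d_A$ and all rows of $\bB$ have the same sum $d_B$. The wirings in Corollary~\ref{counter} are regular, so the diagram can miss real eigenvalues of a regular wiring. It cannot miss the others.

\begin{thm}\label{regular}
Assume (H1)--(H3) and $\kappa_xf_x'(0)<1$. Then two regular wirings in the same dynamic class have the same set of non-real adjacency eigenvalues.
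\end{thm}

\begin{proof}
We first decompose the Jacobian into modes, as in~\cite{PC}. Let $\mu_1,\dots,\mu_{N-1}$ be the eigenvalues of the map induced by $\bA\bB$ on $\R^N/\R\mathbf 1$. The eigenvalues of $\bT$ are $N\pm\sqrt{d_Ad_B}$ and $\pm\sqrt{\mu_j}$. By symmetry, it suffices to show that each $\mu=\mu_j\notin[0,\infty)$ also appears in the list for $\bT'$.

Consider an equilibrium $(x\mathbf 1,y\mathbf 1)$, where $x$ and $y$ are now scalars, and put $m=st\,q_xq_y$. Two eigenvalues of $\bJ$ belong to the quotient by $\{X,Y\}$, whose Jacobian has trace and determinant
\begin{equation}\label{planar}
\frac{\kappa_xq_x-1}{1-x}+\frac{\kappa_yq_y-1}{1-y},\qquad
\frac{(1-\kappa_xq_x)(1-\kappa_yq_y)+d_Ad_B\,m}{(1-x)(1-y)}.
\end{equation}
The others are the roots of $(1+(1-x)\lambda)(1+(1-y)\lambda)+m\mu_j=0$. Substituting $\lambda=i\omega$ and eliminating $\omega$, we see that the equation for $\mu$ has a root on the imaginary axis exactly when
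\begin{equation}\label{cross}
1+m\operatorname{Re}\mu-\chi\,m^2(\operatorname{Im}\mu)^2=0,\qquad \chi=\frac{(1-x)(1-y)}{(2-x-y)^2}.
\end{equation}
The function $\chi$ stays between two positive constants. As $\mu\notin[0,\infty)$, the left side of~\eqref{cross} is positive for small $m>0$ and negative for large $m$, uniformly in $x$ and $y$.

Each pair with $0<x<f_x^+$ and $0<y<f_y^+$ is an equilibrium for the couplings
$$s=\frac{P+\kappa_xx-f_x^{-1}(x)}{d_A\,y},\qquad t=\frac{f_y^{-1}(y)-Q-\kappa_yy}{d_B\,x}.$$
Fix $y_0\in(0,f_y^+)$ such that the numerator of $t$ is at least $1$ for $y\ge y_0$. Restrict to $x$ so small that $s>0$ and $\kappa_xq_x<1$. At $y=y_0$ we have $m\to\infty$ as $x\to0$. For fixed $x$ we have $m\to0$ as $y\to f_y^+$, because $Zf_y'(Z)\to0$ as $Z\to\infty$. So for every small $x$ some $y\geq y_0$ satisfies~\eqref{cross}. Since $t\ge1/(d_Bx)$, this gives infinitely many points of $\sF^+(\bT)\cup\sH^+(\bT)$.

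All these points belong to the diagram of $\bT'$. At the states in question, the matrix $\bJ$ with $s=t=0$ has only negative eigenvalues, so both test functions of $\bT$ are nonzero at $\rho=0$. Cell decomposition and Proposition~\ref{arc} now give an arc of such states with the following properties. The critical equilibrium of $\bT'$ is also $(x\mathbf 1,y\mathbf 1)$, the row sums of $\bT'$ are also $d_A$ and $d_B$, and the functions $x$ and $y$ are algebraically independent.

By~\eqref{planar} the quotient is stable along this arc. So, by analyticity, \eqref{cross} holds along the arc for some $\mu'$ in the list for $\bT'$. Subtracting the two equations gives
$$\operatorname{Re}\mu-\operatorname{Re}\mu'=\chi m\,\big((\operatorname{Im}\mu)^2-(\operatorname{Im}\mu')^2\big).$$
If the last factor were nonzero, $\chi m$ would be constant. Dividing~\eqref{cross} by $m$ would then show that $m$ is constant, and so $\chi$ would be constant. This is an algebraic relation between $x$ and $y$, which is impossible. Hence $\mu'$ is $\mu$ or $\bar\mu$, and the list for $\bT'$ is closed under conjugation.
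\end{proof}

\noindent {\bf Remark.} Reciprocity cannot be dropped from Theorem~\ref{recip}. Take the constants~\eqref{ref}, $N=2$ and $\bA=\bI$, and let $\bB$ be either of the two permutation matrices. The two wirings are fractionally isomorphic. Only one has the eigenvalues $\pm i$, so they are in different dynamic classes.

\section{Dependence of the number of classes on edge density and network size}
\label{density}

Following~\cite{R}, let $\mathcal D^{\alpha,\beta}$ be the set of binary wirings in which $\bA$ has $\alpha N^2$ ones and $\bB$ has $\beta N^2$ ones. Call a wiring \emph{rigid} if its only equitable partition is the partition into single nodes. A wiring that is fractionally isomorphic to a rigid one is isomorphic to it.

In this section $\varepsilon>0$ is fixed and $\alpha,\beta\in[\varepsilon,1-\varepsilon]$. All estimates are uniform in $\alpha$ and $\beta$ as $N\to\infty$. The next lemma adapts the idea of Babai, Erd\H{o}s and Selkow~\cite{BES}.

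\begin{lemma}\label{rigid}
All but a fraction $O(1/N)$ of the wirings in $\mathcal D^{\alpha,\beta}$ are rigid and have all row sums of $\bA$ and $\bB$ within $10\%$ of $\alpha N$ and $\beta N$, respectively.
\end{lemma}

\begin{proof}
Draw the entries of $\bA$ and $\bB$ independently, with means $\alpha$ and $\beta$. An integer mean of a binomial distribution is also its mode. So the wiring lies in $\mathcal D^{\alpha,\beta}$ with probability at least $(N^2+1)^{-2}$, and conditionally on this it is uniform. It therefore suffices to bound the probability of failure by $O(N^{-5})$ in the independent model. For the row sums, this follows from Hoeffding's inequality.

Cut the real line into $14$ intervals of equal standard Gaussian measure. Sort the nodes of $Y$ into sets $Y_1,\dots,Y_{14}$ according to the interval that contains their standardized row sum in $\bB$. By the Berry--Esseen and Hoeffding inequalities, each $Y_j$ has at least $N/28$ nodes, except with exponentially small probability.

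Each $Y_j$ is a union of classes of any equitable partition. So two nodes in one class of $X$ have the same number of inputs from each $Y_j$. Given $\bB$, these numbers are independent binomial variables whose atoms are $O(N^{-1/2})$. A given pair of nodes agrees in all $14$ counts with probability $O(N^{-7})$, and some pair does so with probability $O(N^{-5})$. The same argument applies with $X$ and $Y$ exchanged.
\end{proof}

\begin{thm}\label{random}
Take the constants~\eqref{ref}, and let $\alpha,\beta\in[\varepsilon,1-\varepsilon]$. For all but a fraction $O(1/N)$ of the wirings $\bT\in\mathcal D^{\alpha,\beta}$, the set $\sF^+(\bT)$ is infinite, and every wiring of size $N$ that shares infinitely many fold points with $\bT$ is isomorphic to $\bT$. The number of dynamic classes in $\mathcal D^{\alpha,\beta}$ is
$$\frac{1+o(1)}{(N!)^2}\binom{N^2}{\alpha N^2}\binom{N^2}{\beta N^2}.$$
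\end{thm}

\begin{proof}
For the wirings of Lemma~\ref{rigid}, the first assertion follows from Lemma~\ref{exist} and Theorem~\ref{main}. The orbits of the automorphism group of a wiring form an equitable partition, so a rigid wiring has no nontrivial automorphism. The dynamic class of each of these wirings therefore has exactly $(N!)^2$ members. This gives the lower bound.

For the upper bound it is enough to count isomorphism classes. By Burnside's lemma their number is $|\mathcal D^{\alpha,\beta}|(N!)^{-2}\sum_\pi\Pr(\pi\text{ fixes }\bT)$, where $\pi$ ranges over pairs of permutations of $X$ and $Y$. At most $(2N)^j$ such pairs move exactly $j$ nodes, and each of them moves at least $jN/2$ positions of $\bA$. In the independent model, the entries along a cycle of $l\geq2$ positions agree with probability $\alpha^l+(1-\alpha)^l\le(1-\varepsilon)^{l/2}$. So the sum is at most
$$1+(N^2+1)^2\sum_{j\ge2}\big(2N(1-\varepsilon)^{N/4}\big)^j=1+o(1).$$
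\end{proof}

\section{Discussion}
\label{discussion}

\subsection{Comparison with spectral classification}

Inspection of the two tables in~\cite[Appendix A]{R} shows that their dynamic classes are exactly the isomorphism classes. This accounts for their inclusion in spectral classes, and Theorem~\ref{random} shows that the same is typical of large dense networks. By Theorem~\ref{main}, a wiring with a fold curve can be an exception only if it has a nontrivial equitable partition. Such exceptions can be large. All regular reciprocal wirings of a given size and degree lie in one dynamic class, whatever their spectra.

These are statements about exact coincidence. Different diagrams may be very close, so there is no conflict with the approximate robustness reported in~\cite{R}. We do not claim that a wiring can be recovered from noisy measurements.

\subsection{Changing weights and changing edges}

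R\u{a}dulescu~\cite{R} also asks how strengthening the existing edges compares with adding new ones. Multiplying $\bA$ and $\bB$ by positive constants rescales the two axes of the diagram. For regular reciprocal wirings, Lemma~\ref{sync} shows that changing the degree does exactly the same.

For a rigid binary wiring $\bT$, the two operations are never interchangeable. Suppose that $\sF(\bT)$ shares an arc with the fold set of another binary wiring of the same size, after a positive rescaling of the axes. Theorem~\ref{main} applies to weighted wirings, so the rescaled blocks are permuted copies of $\bA$ and $\bB$. Both scale factors are then $1$, and the wirings are isomorphic.

\subsection{Limitations and open questions}

Our diagrams contain only bifurcations of equilibria. Proposition~\ref{arc} covers a common Hopf arc when $\Delta_H(w;\cdot)$ is nonzero along it. This can fail: the trace in~\eqref{planar} does not involve the couplings. We do not know whether every common Hopf arc forces fractional isomorphism.

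Lemma~\ref{perron} uses the positive sign of $\kappa_y$ in~\eqref{sys}, and both it and Lemma~\ref{colors} use that the modules are cliques. A self-inhibiting module $Y$ and the sparser modules of~\cite[Appendix B]{R} are not covered. Finally, for wirings that are neither reciprocal nor rigid, we have not determined exactly when the whole diagrams agree.

\section*{Appendix A: The reference constants}

For the constants~\eqref{ref} we have $0.0054<c_x<0.0055$ and $0.0006<c_y<0.0007$. Hence $f_x^->-0.01$, $f_y^+>0.49$, and
$$\kappa_y\sup f_y'=\frac{\kappa_yb_y}{4(1-c_y)(2-c_y)}<0.76,\qquad \kappa_xf_x'(0)=\kappa_xb_xc_x(1-c_x)<0.12.$$
This gives (H1) and the extra hypothesis of Theorem~\ref{regular}.

The function $\psi(x)=f_x(1.5+16x)$ is increasing. Its values, to three decimals, include
$$\begin{array}{c|ccccccc}
x&-0.01&0.02&0.04&0.07&0.11&0.2&0.4\\ \hline
\psi(x)&0.024&0.048&0.071&0.121&0.213&0.414&0.497
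\end{array}$$
A fixed point of $\psi$ exceeds $-0.01$. Reading the table from left to right, it exceeds $0.02$, then $0.04$, and so on, and finally $0.49$. For $x\ge0.49$ we have $\psi'(x)\le16\cdot1.3\,e^{-6.9}<0.03$. So the fixed point is unique and nondegenerate, which is (H2).

Since $\vartheta_x<4-(\log2)/1.3<3.47$, we get $u_x^*>0.65\,(9.34-3.47)>3.8$. Also $y^*=0$, so $u_y^*=-\vartheta_y\in(-3.7,0)$. This is (H3).

Finally, $f_x(1)<1/(1+e^{3.9})<0.02$ and $f_x(6.5)>\psi(0.2)>0.4$, as used in Lemma~\ref{exist}.

\begin{thebibliography}{99}

\bibitem{ADS} M. Aguiar, A. Dias, I. Stewart. Classification of 2-node excitatory-inhibitory networks. arXiv:2403.02869.

\bibitem{AS} F. Albertini, E. D. Sontag. For neural networks, function determines form. \emph{Neural Networks} 6 (1993), 975--990.

\bibitem{Ax} J. Ax. On Schanuel's conjectures. \emph{Ann. of Math.} 93 (1971), 252--268.

\bibitem{BES} L. Babai, P. Erd\H{o}s, S. M. Selkow. Random graph isomorphism. \emph{SIAM J. Comput.} 9 (1980), 628--635.

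\bibitem{Bo} G. N. Borisyuk, R. M. Borisyuk, A. I. Khibnik, D. Roose. Dynamics and bifurcations of two coupled neural oscillators with different connection types. \emph{Bull. Math. Biol.} 57 (1995), 809--840.

\bibitem{DS} A. P. S. Dias, I. Stewart. Linear equivalence and ODE-equivalence for coupled cell networks. \emph{Nonlinearity} 18 (2005), 1003--1020.

\bibitem{DM} L. van den Dries, C. Miller. On the real exponential field with restricted analytic functions. \emph{Israel J. Math.} 85 (1994), 19--56.

\bibitem{Fe} C. Fefferman. Reconstructing a neural net from its output. \emph{Rev. Mat. Iberoamericana} 10 (1994), 507--555.

\bibitem{GST} M. Golubitsky, I. Stewart, A. T\"or\"ok. Patterns of synchrony in coupled cell networks with multiple arrows. \emph{SIAM J. Appl. Dyn. Syst.} 4 (2005), 78--100.

\bibitem{GT} P. Grohs, M. Tr\"odler. Full rank and stable sampling of $\tanh$ networks. arXiv:2611.25867.

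\bibitem{KB} S. Khalife, A. Basu. On the power of graph neural networks and the role of the activation function. Preprint, 2023.

\bibitem{Mo} C. Morris et al. Weisfeiler and Leman go neural: higher-order graph neural networks. \emph{Proc. AAAI}, 2019.

\bibitem{PC} L. M. Pecora, T. L. Carroll. Master stability functions for synchronized coupled systems. \emph{Phys. Rev. Lett.} 80 (1998), 2109--2112.

\bibitem{R} A. R\u{a}dulescu. Neural network spectral robustness under perturbations of the underlying graph. arXiv:1304.5232.

\bibitem{RE} A. R\u{a}dulescu, S. Evans. Networks of coupled quadratic nodes. arXiv:1712.05953.

\bibitem{RV} A. R\u{a}dulescu, S. Verduzco-Flores. Nonlinear network dynamics under perturbations of the underlying graph. \emph{Chaos} 25 (2015); arXiv:1406.5096.

\bibitem{RSU} M. V. Ramana, E. R. Scheinerman, D. Ullman. Fractional isomorphism of graphs. \emph{Discrete Math.} 132 (1994), 247--265.

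\bibitem{Se} H. S. Seung, T. J. Richardson, J. C. Lagarias, J. J. Hopfield. Minimax and Hamiltonian dynamics of excitatory-inhibitory networks. \emph{Adv. Neural Inf. Process. Syst.} 10, 1998.

\bibitem{Su} H. J. Sussmann. Uniqueness of the weights for minimal feedforward nets with a given input-output map. \emph{Neural Networks} 5 (1992), 589--593.

\bibitem{Ti} G. Tinhofer. Graph isomorphism and theorems of Birkhoff type. \emph{Computing} 36 (1986), 285--300.

\bibitem{VB} V. Vla\v{c}i\'c, H. B\"olcskei. Affine symmetries and neural network identifiability. arXiv:2006.11727.

\bibitem{Wi} A. J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. \emph{J. Amer. Math. Soc.} 9 (1996), 1051--1094.

\bibitem{WC} H. R. Wilson, J. D. Cowan. Excitatory and inhibitory interactions in localized populations of model neurons. \emph{Biophys. J.} 12 (1972), 1--24.

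\bibitem{Xu} K. Xu, W. Hu, J. Leskovec, S. Jegelka. How powerful are graph neural networks? \emph{Proc. ICLR}, 2019.

\bibitem{Za} U. Zannier. \emph{Some Problems of Unlikely Intersections in Arithmetic and Geometry}. Princeton University Press, 2012.

\end{thebibliography}

\end{document}
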